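# How Large Must an Active Subspace Be? A Sharp Rank Threshold for Robust PCA on Noisy Data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Active Subspace, Robust PCA, Solution Rank, Optimality Gap, Random Matrices.

## Abstract

The active subspace method accelerates robust PCA (RPCA) by writing the unknown matrix as $QJ$, where $Q$ has $r$ orthonormal columns. It saves time if $r$ is far below the matrix size, and it loses nothing if $r$ is at least the rank $r_0$ of a convex solution. We ask whether both conditions can hold when a low-rank matrix is observed with independent dense noise, however weak. For $n\times n$ data and weight $\lambda=c/\sqrt n$, we prove that $r_0/n$ converges to an explicit limit, which is positive exactly when $c>1/2$. At the standard value $c=1$, the limit is about $0.559$ for Gaussian noise and exceeds $0.48$ for every noise law in our class. Below this fraction, even the global minimum of the non-convex factorized problem has an optimality gap of order $n^{3/2}$. However, subspaces of dimension $o(n)$ remove the noise, whereas subspaces large enough to close the gap do not.

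## 1 Introduction

Low-rank matrix learning is commonly carried out by nuclear norm regularization. A central example is RPCA (Candès et al., 2011), which decomposes a data matrix $D\in\mathbb R^{m\times n}$, $m\le n$, by solving

$$f^o=\min_{X,E}\ \|X\|_*+\lambda\|E\|_1,\quad\text{s.t.}\quad D=X+E.\tag{1}$$

Standard solvers compute a large singular value decomposition (SVD) at every iteration. Liu & Yan (2012) avoid this by confining the columns of $X$ to an *active subspace* of dimension $r$:

$$f_r=\min_{Q,J,E}\ \|J\|_*+\lambda\|E\|_1,\quad\text{s.t.}\quad D=QJ+E,\quad Q^TQ=I_r.\tag{2}$$

Problem (2) is (1) with the added constraint $\operatorname{rank}X\le r$, and their algorithm for it costs $O(mnr)$ per iteration. The smallest lossless dimension is

$$r_0=\min\{r: f_r=f^o\},$$

which is the least rank of a solution to (1).

The method therefore rests on the premise $r_0\ll m$. In the exact recovery regime the premise holds, because the solution is the planted matrix. The experiments of Liu & Yan on face images, which use the related low-rank representation problem, suggest that noisy data behave differently. There the convex solution has a long-tailed spectrum, and an undersized subspace can give better results than the optimum.

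This leads to our question: *how large is $r_0$ when every entry carries some noise, and what happens when $r<r_0$?* An asymptotic formula for the convex problem would not settle it. Rank is discontinuous, so an approximation to the solution does not determine $r_0$. Also, (1) is not strongly convex, so matrices of much smaller rank could be almost optimal. Our contributions are as follows.

- We find the limit $R$ of $r_0/m$, and prove that a dimension below $(R-\delta)m$ forces a gap of order $m\sqrt n$. At the standard $\lambda$, a lossless active subspace therefore has the same order of cost per iteration as a full SVD.
- We show that optimality and accuracy are incompatible in this regime. Small active subspaces remove the noise, and lossless ones do not.

Section 2 fixes notation, Section 3 states the results, Section 4 evaluates the threshold, and Section 5 concludes. Proofs are in the appendices.

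## 2 Summary of Notations

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, while $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|$ are the Frobenius, nuclear and spectral norms. Clipping is $[s]_\delta=\max(-\delta,\min(s,\delta))$ and shrinkage is $\mathcal H_\delta[s]=s-[s]_\delta$. Both act entrywise on matrices. The operator $\mathcal S_\delta$ applies shrinkage to singular values. The positive and negative parts of $s$ are $s_+$ and $s_-$.

Limits are taken as $n\to\infty$ with $m/n\to y\in(0,1]$, and $o_P$ refers to convergence in probability. The *spectrum* of $M$ is the empirical distribution of the $m$ singular values of $M/\sqrt n$. Convergence of spectra means weak convergence in probability.

We write $G$ for a standard normal variable, and $x\in[1-\sqrt y,1+\sqrt y]$ for a variable whose square has the Marchenko–Pastur law of ratio $y$. Thus $\mathbb Ex^2=1$ and $\mathbb Ex^4=1+y$.

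## 3 Model and Analysis

### 3.1 The Data Model

Let $D=L+N$ and $\lambda=c/\sqrt n$, with $c>0$ fixed. We make two assumptions.

**(A1)** The entries of $N$ are independent copies of a variable $N_0$ with $\mathbb E|N_0|<\infty$. Its density $p$ is even, positive and absolutely continuous, with $I_p=\int p'^2/p<\infty$.

**(A2)** $L$ is deterministic, has rank $k_0=o(n/\log n)$, and has skinny SVD $U\Sigma V^T$ with $\|UV^T\|_\infty=o(n^{-1/2})$.

Assumption (A1) allows any symmetric integrable gross errors plus a Gaussian component of any positive variance. Assumption (A2) follows from the rank and incoherence conditions of Candès et al. (2011). It does not restrict $\Sigma$, and $r_0$ is invariant under scaling of $D$. Our conclusions about $r_0$ therefore apply to $L+\sigma_nN$ for *every* sequence $\sigma_n>0$.

### 3.2 The Threshold

For $\theta\in(1-\sqrt y,1+\sqrt y)$, put

$$a=\mathbb E[x(x-\theta)_+],\qquad b=\frac{1-a}{\theta},\qquad q=\mathbb E\min(x/\theta,1)^2,\qquad \omega=\frac{\sqrt{q-b^2}}{a}.$$

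With $G$ independent of $N_0$, consider the following equations in $t,c>0$:

$$\mathbb P(|tN_0+\omega G|<c)=a,\qquad \mathbb E\,[tN_0+\omega G]_c^2=q.\tag{3}$$

**Lemma 3.1** *For each $\theta$, system (3) has a unique solution, which is continuous in $\theta$. The map $\theta\mapsto c$ is a decreasing bijection onto an interval $(c_-,c_+)$, where $c_-=1/(1+\sqrt y)$ and $c_+>1$. If $y=1$, then $c_+=\infty$.*

For $c\in(c_-,c_+)$ and the corresponding $\theta$ and $t$, define

$$R=\mathbb P(x>\theta),\qquad \bar x=\frac b{at}(x-\theta)_+,\qquad e_*=\frac{\mathbb E|\mathcal H_c[tN_0+\omega G]|}{t},\qquad v=\mathbb E\bar x+ce_*.$$

### 3.3 Analysis

Write $N_{ij}=\nu(\xi_{ij})$, where the $\xi_{ij}$ are independent standard normals and $\nu$ is odd and increasing. For a sequence $A=(A_n(\xi))$ of matrices, let

$$\|A\|_\circ^2=\limsup_n\ \mathbb E\|A_n\|_F^2/(mn),$$

and write $A\approx B$ if $\|A-B\|_\circ=0$. Call $A$ *equivariant* if $A_n(\Pi\xi\Pi')=\Pi A_n(\xi)\Pi'$ for all signed permutation matrices $\Pi,\Pi'$. Call it *tame* if it is a $\|\cdot\|_\circ$-limit of sequences each of which is Frobenius-Lipschitz in $\xi$, uniformly in $n$.

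We begin with an approximate saddle point for pure noise.

**Lemma 3.2** *Let $\theta,t,c$ satisfy (3). There are equivariant sequences $Z,\bar X,\hat Y$ of finite seminorm such that the following hold, with $Y=[tN+Z/a]_c$ and $\bar E=t^{-1}\mathcal H_c[tN+Z/a]$.*

1. *$Z_{ij}$ does not depend on $N_{ij}$, and $Z_{11}/a\to\omega G$ in law.*
2. *$\hat Y\in\sqrt n\,\partial\|\bar X\|_*$. The spectra of $\bar X$ and $\hat Y$ converge to the laws of $\bar x$ and $\min(x/\theta,1)$.*
3. *$\hat Y\approx Y$ and $\bar X+\bar E\approx N$. Both $Y$ and $\bar X$ are tame.*

From now on $c\in(c_-,c_+)$ unless stated otherwise, and $E=D-X$. Define the normalized objective and a complementarity defect by

$$F(X)=\frac{\sqrt n(\|X\|_*-\|L\|_*)+c\|E\|_1}{mn},\qquad B(e,w)=c\,|[e]_1|-w[e]_1.$$

Note that $0\le B\le2c$ when $|w|\le c$.

**Lemma 3.3** *We have $\min F\to v$ in probability. If random matrices $X$ satisfy $F(X)\to v$ in probability, then $\sum_{ij}B(E_{ij},Y_{ij})=o_P(mn)$. Moreover, for every $\varepsilon>0$ there is $M$ such that*

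$$\limsup_n\ \mathbb P\Big(\sum_{ij}(|E_{ij}|-M)_+>\varepsilon mn\Big)\le\varepsilon .$$

To locate minimizers of the non-convex problem, we use their response to a change in one observation. Call a measurable rule $D\mapsto X(D)$ *monotone* if

$$\big(X(D')_{ij}-X(D)_{ij}\big)\big(D_{ij}-X(D)_{ij}\big)\le0$$

whenever $D'$ is obtained by moving the single entry $D_{ij}$ to a point between $X(D)_{ij}$ and $D_{ij}$.

Let $X^{(r)}$ be the lexicographically first minimizer of $F$ among matrices of rank at most $r$. Let $X^o$ be the solution to (1) with least $\|E\|_F$.

**Lemma 3.4** *The rules $X^{(r)}$ and $X^o$ are monotone. If a monotone rule satisfies $F(X)\to v$ in probability, then $\|E-\bar E\|_1=o_P(mn)$ and the spectrum of $X$ converges to the law of $\bar x$. The same holds along subsequences.*

A limiting spectrum does not detect tiny nonzero singular values. The next bound controls them, for every matrix size and without (A2).

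**Lemma 3.5** *Assume (A1), and let the deterministic matrix $L$ and $\lambda,\eta>0$ be arbitrary. The number $k_\eta$ of singular values of $X^o$ in $(0,\eta\sqrt n)$ satisfies*

$$\mathbb E\,k_\eta^2\le2\eta\sqrt{I_p}\;mn .$$

These lemmas give the main result.

**Theorem 3.1** *Assume (A1) and (A2). If $c\le c_-$, then $r_0=o_P(m)$. If $c\in(c_-,c_+)$, then:*

1. *$r_0/m\to R\in(0,1)$ in probability, and the spectrum of $X^o$ converges to the law of $\bar x$.*
2. *For every $\delta\in(0,R)$ there is $\eta>0$ such that, with probability tending to one,*
$$f_r-f^o\ge\eta\,m\sqrt n\qquad\text{for all } r\le(R-\delta)m .$$

Part 2 concerns the global minimum of (2), so no solver can avoid this gap. The gap does not, however, indicate a poor estimate of $L$.

**Theorem 3.2** *Assume (A1), (A2) and $c\in(c_-,c_+)$. Then $\gamma=c\,\mathbb E|N_0|-v$ is positive, and the following hold uniformly over the minimizers $X=QJ$ of (2).*

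1. *If $k_0\le r=o(n)$, then $f_r-f^o=(\gamma+o_P(1))m\sqrt n$ and $\|X-L\|_1=o_P(mn)$.*
2. *If $r\ge r_0$, then $f_r=f^o$ and $\|X-L\|_1\ge(\gamma/c-o_P(1))mn$.*

### 3.4 Connections to Previous Results

Liu & Yan (2012, Theorem 3.2) bound the truncation loss from above in terms of $r_0$ and the singular values of a convex solution. They leave these quantities undetermined. Theorem 3.1 computes them and supplies a lower bound on the loss.

For semidefinite programs, factorization is justified by the rank bound of Pataki (1998), as used by Burer & Monteiro (2005). With $mn$ constraints that bound is uninformative. Solution ranks of Max-Cut and random semidefinite programs are studied by Bhardwaj & Narayanan (2026) and in arXiv:2612.48601. For nuclear norm problems, McRae (2024) proves low solution rank under restricted isometry and quadratic loss. Chen et al. (2021) show that RPCA with a tuned quadratic term has a solution very close to a low-rank matrix. In those two works the regularization dominates the noise. We know of no earlier determination of the solution rank of (1) under dense noise, or of the threshold for (2).

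The construction behind Lemma 3.2 follows known ideas. It is an orthogonal message passing iteration (Ma & Ping, 2017), used as a proof device in the manner of Bayati & Montanari (2012). System (3) resembles the regression equations of Donoho & Montanari (2016). Iterations that alternate entrywise and spectral maps are studied by He et al. (2026) and in arXiv:2612.43216. We prove the version we need using graph matrices (Ahn et al., 2016), Hermite diagrams (Jones & Pesenti, 2024) and path polynomials (Feldheim & Sodin, 2010). Potechin & Xu (2026) use graph matrices for a related construction for the Lovász theta function.

The new steps are Lemmas 3.4 and 3.5, which reach the non-convex problem and the exact rank. The latter is an analogue, for an optimizer, of the estimate of Wegner (1981).

## 4 Numerical Values

The numbers below are evaluations of (3), not simulations. For $y=1$ and $\theta=2\sin\phi$, put $\mu=(2\phi-\frac12\sin4\phi)/\pi$. Then

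$$R=1-\frac{2\phi+\sin2\phi}{\pi},\qquad a=1-\mu-\frac{8\theta}{3\pi}\cos^3\phi,\qquad q=R+\frac{\mu}{\theta^2}.$$

For Gaussian noise of variance $\sigma^2$, system (3) gives $c^2=q\kappa^2/\mathbb E[G]_\kappa^2$, where $\mathbb P(|G|<\kappa)=a$. At $c=1$ we find $\theta\approx0.708$, $R\approx0.559$ and $\gamma\approx0.089\sigma$.

For every noise law, (3) implies $q\ge(1-a)c^2$. Since $q/(1-a)$ decreases in $\theta$, this gives $R>0.48$ at $c=1$. The RPCA experiment of Liu & Yan uses $c=0.015\sqrt{4000}\approx0.95$ and has no dense noise. At that weight, $R>0.44$ for every law in (A1), and $R\approx0.51$ for Gaussian noise.

## 5 Conclusions and Future Work

On noisy data, the dimension needed by a lossless active subspace is set by the weight, the aspect ratio and the shape of the noise law. It does not depend on the scale of the noise. At the standard weight it is a constant fraction of $m$, and a small $r$ acts as an additional regularizer.

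For square matrices our results cover every $c>0$. We have not treated $c\ge c_+$ when $y<1$, computed the gap for $0<r/m<R$, or analyzed whether a particular solver attains $f_r$. The corresponding threshold for low-rank representation is also left open.

## A Proofs of Lemmas 3.1 and 3.2

### A.1 Solving the scalar equations

We have $0<a<1$ and $b=\mathbb E[x\min(x/\theta,1)]$. Strict Cauchy–Schwarz gives $\omega>0$.

For a positive variable $s$ with finite second moment, the ratio $\mathbb E(s[s]_\kappa)/(\mathbb E[s]_\kappa^2)^{1/2}$ tends to $\mathbb Es$ as $\kappa\downarrow0$. Its derivative has the sign of $\mathbb E(s^2;s\le\kappa)\,\mathbb E(s-\kappa)_+\ge0$, so the ratio is always at least $\mathbb Es$. Hölder's inequality gives $(\mathbb Ex)^2\ge1/\mathbb Ex^4\ge1/2$. Taking $s=x$ and $s=|G|$, we obtain

$$b^2\ge q/2,\qquad \mathbb E[G]_\kappa^2\le\tfrac\pi2\,\mathbb P(|G|<\kappa)^2 .$$

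For $t\ge0$, let $c(t)$ be the $a$-quantile of $|tN_0+\omega G|$, and let $\chi(t)=\mathbb E[tN_0+\omega G]_{c(t)}^2$. Every quantile of $|tN_0+\omega G|$ increases strictly and continuously to infinity with $t$, and hence so does $\chi$. Since $\chi(0)\le\frac\pi2(q-b^2)<q$, system (3) has a unique solution. Joint continuity and strict monotonicity make it continuous in $\theta$.

By (3), $(1-a)c^2\le q<c^2$. Thus $c\to c_-$ as $\theta\uparrow1+\sqrt y$. If $y<1$, the argument above also applies at $\theta=1-\sqrt y$, where $q=1$ and so $c>1$. If $y=1$ and $\theta\downarrow0$, then $a\to1$ and $\omega^2\to1-(\mathbb Ex)^2>0$, so $c\to\infty$. Injectivity is proved in A.4.

### A.2 Series and parallel shapes

A *shape* $\alpha$ is a finite simple bipartite graph with row and column vertices, positive integer edge labels $\ell(e)$, and an ordered pair of distinct roots. Its other vertices are *inner*. With $h_k$ the orthonormal Hermite polynomials, set

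$$M_\alpha(i,j)=n^{-\#\text{inner}/2}\sum_\varphi\prod_eh_{\ell(e)}(\xi_{\varphi(e)}).$$

The sum is over injective, type-preserving assignments of indices that send the roots to $i,j$. For shapes without isolated inner vertices, orthonormality gives

$$\mathbb E\,M_\alpha(i,j)M_\beta(i,j)\to\#\{\text{isomorphisms }\alpha\to\beta\}\cdot y^{\#\text{inner rows of }\alpha}.\tag{4}$$

Isomorphisms preserve roots, types and labels.

Consider connected shapes that remain connected when either root is deleted. Such a shape is *series* if an inner vertex separates the roots, and *parallel* otherwise. Every component of its inner graph touches both roots. The following facts are then immediate.

- A series shape has a connected inner graph and no edge between its roots.
- Gluing two or more series shapes at their roots gives a parallel shape. So does gluing any number of them to an edge joining the roots.
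- Concatenating two or more parallel shapes gives a series shape, whose separating vertices are exactly the junctions.

Let $\mathsf S$ (resp. $\mathsf P$) consist of the equivariant sequences that are $\|\cdot\|_\circ$-limits of finite linear combinations of series (resp. parallel) $M_\alpha$, rooted at a row and a column. Averaging over signed permutations either keeps or annihilates each $M_\alpha$, so the combinations can be taken equivariant. By (4), $\lim\mathbb E\langle A,B\rangle/(mn)$ exists on $\mathsf S+\mathsf P$, and $\mathsf S\perp\mathsf P$.

A diagonal argument shows that $\mathsf S$ is complete. It also shows that each element of $\mathsf S$ is equivalent under $\approx$ to one that is a finite series combination for each $n$. The $(i,j)$ entry of such a representative does not involve $\xi_{ij}$.

To multiply two sums $M_\alpha,M_\beta$, we sort terms according to which vertices are *matched*, meaning that they receive the same index. An edge occurring twice contributes $h_kh_l=\delta_{kl}+\sum_{s\ge1}c_{kls}h_s$. It is therefore either erased, which requires equal labels, or relabeled. A summed vertex that becomes isolated contributes $(1+o(1))n$ if it is a column and $(1+o(1))yn$ if it is a row. What remains is a graph sum which, once normalized, is bounded in $L^2$ as in (4). A vertex becomes isolated only if all its edges in both shapes are doubled and erased.

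**Lemma A.1** *For $Z,Z'\in\mathsf S$, the pair $(Z_{11},Z_{11}')$ is asymptotically centered Gaussian and independent of $\xi_{11}$, with covariances given by the inner product. Suppose $\|Z\|_\circ=\zeta>0$. Let $f(\xi,z)$ be bounded, measurable, jointly odd and uniformly Lipschitz in $z$, and apply it entrywise. Then*

$$\|f(\xi,Z)\|_\circ^2=\mathbb Ef^2,\qquad f(\xi,Z)-(\mathbb E\,\partial_zf)Z\in\mathsf P,$$

*where the expectations are evaluated at the independent pair $(\xi_{11},\zeta G)$.*

**Proof** By approximation, assume that $Z=\sum c_\alpha M_\alpha$ is a finite combination. Let $Z^{[k]}$ be the sum over $k$-tuples of its shapes, glued at the roots, with coefficients multiplied. Put $Z^{[0]}_{ij}=1$.

In $Z_{ij}Z_{ij}^{[k]}$, a matched pair of inner vertices costs a factor $n^{-1/2}$ unless it becomes isolated. If it does, all its inner neighbors are matched too. Inner graphs of series shapes are connected. So in a surviving term either nothing is matched, or the first shape is matched isomorphically to one of the other $k$. By (4),

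$$Z_{ij}Z_{ij}^{[k]}=Z_{ij}^{[k+1]}+k\zeta^2Z_{ij}^{[k-1]}+o(1)$$

in $L^2$. The error is a Gaussian polynomial of bounded degree, so by hypercontractivity it vanishes in every $L^s$, $s<\infty$. Induction gives $Z_{ij}^{[k]}=\zeta^k\sqrt{k!}\,h_k(Z_{ij}/\zeta)+o(1)$.

Since $\mathbb EZ^{[k]}_{ij}=0$ for $k\ge1$, the moments of $Z_{ij}$ converge to Gaussian ones. Independence from $\xi_{ij}$ is exact. Linear combinations of $Z$ and $Z'$ give the joint statement.

Finally, $h_l(\xi_{ij})Z_{ij}^{[k]}$ is a parallel combination unless $(l,k)$ is $(0,0)$ or $(0,1)$. In the Hermite expansion of $f$, those two terms are $0$ and $(\mathbb E\partial_zf)z$. Truncating the expansion and using convergence of moments proves the claim. ∎

**Lemma A.2** *Let $W\in\mathsf P$ with $\|W\|_\circ=1$, and put $\hat Y(W)=(W-\mathcal S_{\theta\sqrt n}[W])/\theta$. The spectrum of $W$ converges to the law of $x$. Moreover, $\|\hat Y(W)\|_\circ^2=q$ and $\hat Y(W)-bW\in\mathsf S$.*

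**Proof** The map $\hat Y(\cdot)$ and the vector of singular values are Frobenius-Lipschitz, so we may assume that $W$ is a finite combination. Let

$$T=\frac1{\sqrt n}\begin{pmatrix}0&W\\W^T&0\end{pmatrix},\qquad W^{(0)}=\sqrt n\begin{pmatrix}I_m\\0\end{pmatrix}.$$

For $\ell\ge1$, define the $(m+n)\times m$ matrix $W^{(\ell)}$ by summing over concatenations of $\ell$ shapes of $W$, with coefficients multiplied. The shapes are alternately reversed so that the last root is a row. Diagonal entries and entries of the wrong type are zero. Then $TW^{(0)}=W^{(1)}$. We claim that

$$TW^{(\ell)}\approx W^{(\ell+1)}+y_\ell W^{(\ell-1)},\tag{5}$$

where $y_\ell=1$ for odd $\ell$ and $y_\ell=y$ for even $\ell$.

The $(i,j)$ entry of the left side multiplies a parallel shape $\alpha$, with roots $u,w$, by a concatenation $\beta=\beta_1\cdots\beta_\ell$, with roots $w,u'$. The vertex $w$ is summed. First let $i\ne j$. Call a matched pair a *defect* if it contains $u$ or $u'$, or if it does not become isolated. The shared vertex $w$ is not counted as a pair. Each defect contributes $n^{-1/2}$, the vertex $w$ contributes $n^{1/2}$ if it becomes isolated, and all other factors are $O(1)$.

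*Suppose $w$ is not isolated.* A surviving term has no defect. If any vertex of $\alpha-w$ were matched, then so would be its neighbors in the connected graph $\alpha-w$, and eventually $u$. That would be a defect. Hence nothing is matched, and these terms give $W^{(\ell+1)}$.

*Suppose $w$ is isolated.* A surviving term has at most one defect. Every path in $\alpha$ from $w$ to $u$ leaves the set of isolated summed vertices through a defect. No inner vertex separates the roots of $\alpha$, so the defect is at $u$. Since $\alpha-u$ is connected, all of it becomes isolated. Its partners in $\beta$ form a connected set which contains $w$, excludes $u'$, and has the partner of $u$ as its only outside neighbor. That partner is therefore a junction, and the reversal of $\alpha$ is isomorphic to the part of $\beta$ preceding it. As $\alpha$ is parallel, this part is $\beta_1$. By (4), and summing over $w$, these terms give $y_\ell W^{(\ell-1)}$ off the diagonal.

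There are only $m$ entries with $i=j$, so only terms of size $\sqrt n$ matter there. They require $w$ and all matched inner vertices to become isolated. By connectivity, $\beta$ is then the reversal of $\alpha$. Thus $\ell=1$, and these terms give $W^{(0)}$. This proves (5).

The recurrence $p_{\ell+1}=sp_\ell-y_\ell p_{\ell-1}$, with $p_0=1$ and $p_1=s$, defines the monic orthogonal polynomials of the symmetrized variable $\pm x$. Their squared norms are $y_1\cdots y_\ell$. By (4), the $W^{(\ell)}$ have the same limiting Gram matrix. Hence $\Psi:p_\ell\mapsto W^{(\ell)}$ is an isometry on polynomials in $L^2(\pm x)$, and $T\Psi(P)\approx\Psi(sP)$.

Call a function $g$ *good* if $\|g(T)W^{(0)}-\Psi(P)\|_\circ\to0$ as polynomials $P$ tend to $g$ in $L^2(\pm x)$. For nonreal $z$,

$$\|(T-z)^{-1}W^{(0)}-\Psi(P)\|_\circ\le|\operatorname{Im}z|^{-1}\,\|1-(s-z)P\|_{L^2(\pm x)},$$

so $(s-z)^{-1}$ is good. Taking linear combinations and uniform limits, every continuous function vanishing at infinity is good.

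The identity $\langle\Psi(P),W^{(0)}\rangle=mn\,\mathbb EP(\pm x)$ holds exactly. Pairing with $W^{(0)}$ therefore proves convergence of the spectrum. Consequently, changing a bounded function outside $[-3,3]$ has a negligible effect, and $g(s)=[s/\theta]_1$ is good. For this $g$, the nonzero block of $g(T)W^{(0)}$ is $\hat Y(W)^T$. The expansion of $g$ consists of $bp_1$ and odd terms of degree at least three, and the latter give series shapes. ∎

### A.3 Proof of Lemma 3.2

Let $\zeta=a\omega$. For $Z\in\mathsf S$ of norm $\zeta$, put

$$Y=[tN+Z/a]_c,\qquad W=(Y-Z)/b,\qquad \Theta(Z)=\hat Y(W)-bW .$$

By (3) and Lemma A.1, $W\in\mathsf P$ and $\|W\|_\circ^2=(q-\zeta^2)/b^2=1$. By Lemma A.2, $\Theta(Z)\in\mathsf S$ has norm $\zeta$.

Let $\delta$ denote differences between two inputs. Since $\theta\hat Y$ is the projection of $W$ onto a convex set, $\theta\|\delta\hat Y\|_\circ^2\le\langle\delta\hat Y,\delta W\rangle$. Using $\mathsf S\perp\mathsf P$ and $b\theta=1-a$, we get

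$$\|\delta\Theta\|_\circ^2\le\frac a{1-a}\,b^2\|\delta W\|_\circ^2,\qquad b^2\|\delta W\|_\circ^2=\frac{1-a}a\|\delta Z\|_\circ^2-\eta,$$

where $\eta=\langle\delta Y,\delta Z/a-\delta Y\rangle$.

By Lemma A.1, $\eta$ is a continuous function of $\|\delta Z\|_\circ\in[0,2\zeta]$. Its integrand is nonnegative, and is positive when one argument of the clipping lies in $(-c,c)$ and the other outside $[-c,c]$. Since $p>0$, we have $\eta>0$ whenever $\|\delta Z\|_\circ>0$.

Thus $\|\delta\Theta\|_\circ^2\le\|\delta Z\|_\circ^2-a\eta/(1-a)$, and the diameter of the image of $\Theta^k$ tends to zero. The iterates starting from $\hat Y(\xi)-b\xi$ converge to some $Z$ with $\Theta(Z)\approx Z$. Choose a representative whose entry $Z_{ij}$ does not involve $\xi_{ij}$.

Set $\hat Y=\hat Y(W)$ and $\bar X=\frac b{at}\mathcal S_{\theta\sqrt n}[W]$. Parts 1 and 2 follow. Also $\hat Y\approx bW+Z=Y$, and

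$$t(N-\bar E)=Y-Z/a=\tfrac ba(W-\theta Y)\approx t\bar X .$$

The starting point is Lipschitz in $\xi$. Every map used preserves tameness: for $Z\mapsto Y$, approximate $\nu$ in probability by Lipschitz functions and use the boundedness of clipping. Limits also preserve tameness, which proves part 3. ∎

### A.4 Completion of Lemma 3.1

Suppose $\theta$ and $\theta'$ give the same $c$, and use primes for the second construction. We have $\langle\hat Y-\hat Y',\bar X-\bar X'\rangle\ge0$, so part 3 of Lemma 3.2 gives $\mathbb E\langle Y-Y',\bar E-\bar E'\rangle\le o(mn)$.

This inner product is the sum of the nonnegative terms $c|\bar E_{ij}|-Y'_{ij}\bar E_{ij}$ and $c|\bar E'_{ij}|-Y_{ij}\bar E'_{ij}$. Hence $\mathbb P(|\bar E_{11}|>\eta,\ |Y_{11}'|<c-\eta)\to0$ for each $\eta>0$. Letting $\eta\downarrow0$ gives $1-a\le1-a'$, and symmetry gives $a=a'$. Since $a$ is strictly decreasing in $\theta$, we have $\theta=\theta'$. Continuity and the endpoint limits in A.1 finish the proof. ∎

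## B Proof of Lemma 3.3

The multipliers $Y$ and $\hat Y$ agree only in mean square, so weak duality does not apply directly. We remove a low-entropy part of each competitor first.

For any matrix $H$, let $H^\perp=(I-UU^T)H(I-VV^T)$. Then $H-H^\perp$ has rank at most $2k_0$. Put $\Delta=X-L$. The subgradient inequality and (A2) give

$$\sqrt n(\|X\|_*-\|L\|_*)\ge\sqrt n\|\Delta^\perp\|_*-o(1)(\|N\|_1+\|E\|_1).\tag{6}$$

Let $\mathcal X=\{X:F(X)\le c\,\mathbb E|N_0|+1\}$. By (6) and the law of large numbers, for any $c>0$ there is a constant $K$ with the following property. With probability tending to one, $L\in\mathcal X$ and every $X\in\mathcal X$ satisfies

$$\|E\|_1,\ \|\Delta\|_1,\ \sqrt n\|\Delta^\perp\|_*\le Kmn,\qquad F(X)\ge\frac{\sqrt n\|\Delta^\perp\|_*+c\|E\|_1}{mn}-o(1).\tag{7}$$

**Lemma B.1** *Let $A$ be tame, $K_1>0$ and $0<\varepsilon<1$. There is $\tau>0$ with the following property. Take any family of at most $e^{\tau mn}$ deterministic functions satisfying*

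$$|\Phi(N,A)-\Phi(N',A')|\le K_1\big(\|N-N'\|_1+\sqrt{mn}\,\|A-A'\|_F\big).$$

*For large $n$, with probability at least $1-\varepsilon$, all the $\Phi(N,A)$ lie within $\varepsilon mn$ of their means.*

**Proof** Choose $N',A'$ uniformly Lipschitz in $\xi$ so that the right side has mean at most $\varepsilon^2mn/6$. It is then at most $\varepsilon mn/3$ with probability at least $1-\varepsilon/2$. Each $\Phi(N',A')$ is $O(\sqrt{mn})$-Lipschitz in $\xi$. By Gaussian concentration, it deviates from its mean by $\varepsilon mn/3$ with probability at most $2e^{-2\tau mn}$, for some $\tau>0$. Take a union bound. ∎

In particular, $\|\bar E\|_1/(mn)\to e_*$ in probability. Lemma 3.2 then gives $F(L+\bar X)\le v+o_P(1)$.

**Lemma B.2** *Let $\mathcal K_M$ consist of the sums $H_0+H_1+H_2$ in which*

- *$H_0^\perp=0$ and $\|H_0\|_F\le Kmn$;*
- *$\operatorname{rank}H_1\le Km/M$ and $\sqrt n\|H_1\|_*\le Kmn$;*
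- *$H_2$ has at most $Kmn/M$ nonzero entries and $\|H_2\|_1\le Kmn$.*

*For all $\varepsilon,\tau>0$ there is $M\ge1$ such that, for large $n$, $\mathcal K_M$ is covered by $e^{\tau mn}$ balls of $\ell_1$-radius $\varepsilon mn$.*

**Proof** We cover each summand at radius $\varepsilon mn/3$, using $\|\cdot\|_1\le\sqrt{mn}\|\cdot\|_F$. The first lies in a space of dimension at most $2k_0n$, so its log covering number is $O(k_0n\log n)=o(mn)$. For the third, choosing a support and then a net gives $O(mnM^{-1}\log M)$.

Split the SVD of $H_1$ into blocks with indices in $[2^j,2^{j+1})$. Block $j$ has rank at most $2^j$ and Frobenius norm at most $Km\sqrt n\,2^{-j/2}$. Cover it at Frobenius radius $\varepsilon\sqrt{n2^j}/12$. These radii sum to less than $\varepsilon\sqrt{mn}/3$.

The matrices of rank at most $s$ in the unit Frobenius ball have log covering number $O(ns\log(C/\eta))$ at radius $\eta$ (Candès & Plan, 2011, Lemma 3.1). The total for $H_1$ is therefore

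$$O\Big(n\sum_{2^j\le Km/M}2^j\log\frac{CKm}{\varepsilon2^j}\Big)=O(mnM^{-1}\log M).$$

The constants depend only on $K$ and $\varepsilon$, so a large $M$ suffices. ∎

**Proof** (of Lemma 3.3). For $|w|\le c$, let

$$\ell(e,w)=c|e|-B(e,w)=c(|e|-1)_++w[e]_1 .$$

This function is $c$-Lipschitz in $e$, is $1$-Lipschitz in $w$, and is at least $we$. Extend it to other $w$ by clipping $w$. For deterministic $H$, define

$$\Phi_H=\min_{\|X'\|\le M\sqrt n}\Big\{\sqrt n\|X'\|_*+\sum_{ij}\ell\big((N-H-X')_{ij},Y_{ij}\big)\Big\}.$$

Since $\sqrt n\|X'\|_*\ge\langle\hat Y,X'\rangle$,

$$\Phi_H\ge\langle Y,N-H\rangle-M\sqrt{mn}\,\|\hat Y-Y\|_F .$$

Equivariance gives $\mathbb EY=0$. Lemma 3.2 gives

$$\mathbb E\langle Y,N\rangle=\mathbb E\langle\hat Y,\bar X\rangle+\mathbb E\langle Y,\bar E\rangle+o(mn)=(v+o(1))mn .$$

So for fixed $M$ we have $\mathbb E\Phi_H\ge(v-o(1))mn$, uniformly in $H$.

The Lipschitz constants of $\Phi_H$ in $(N,Y)$ depend on neither $H$ nor $M$. Given $\varepsilon$, we can therefore choose $\tau$ by Lemma B.1 first, and then $M$ by Lemma B.2. As $\Phi_H$ is also $c$-Lipschitz in $H$ for the $\ell_1$-norm, with probability at least $1-\varepsilon$ we have

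$$\inf_{H\in\mathcal K_M}\Phi_H\ge(v-(c+2)\varepsilon)mn .$$

For $X\in\mathcal X$, take $H_0=\Delta-\Delta^\perp$, $H_1=\mathcal S_{M\sqrt n}[\Delta^\perp]$, $H_2=\mathcal H_M[E]$ and $X'=\Delta^\perp-H_1$. By (7), $H=H_0+H_1+H_2\in\mathcal K_M$. Also $N-H-X'=[E]_M$. Hence, with probability at least $1-\varepsilon-o(1)$, all $X\in\mathcal X$ satisfy

$$F(X)\ge v-(c+3)\varepsilon+\frac1{mn}\sum_{ij}\Big(B(E_{ij},Y_{ij})+c(|E_{ij}|-M)_+\Big).$$

Together with $F(L+\bar X)\le v+o_P(1)$, this proves all the claims. ∎

## C Proof of Lemma 3.4

**Monotonicity.** Move $D_{ij}$ a distance $s$ toward $X^{(r)}_{ij}$, without passing it. The objective of (2) falls by $\lambda s$ at $X^{(r)}$, and by at most $\lambda s$ at any other point. The new set of minimizers is therefore a subset of the old one, and it contains $X^{(r)}$. So $X^{(r)}$ is unchanged.

For $X^o$, let $\ell_\varepsilon(e)=\lambda\sqrt{e^2+\varepsilon^4}+\varepsilon e^2$ and

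$$X_\varepsilon=\arg\min_X\ \|X\|_*+\sum_{ij}\ell_\varepsilon(D_{ij}-X_{ij}).\tag{8}$$

For fixed $D$, comparison with $X^o$ gives

$$\|X_\varepsilon\|_*+\lambda\|D-X_\varepsilon\|_1+\varepsilon\|D-X_\varepsilon\|_F^2\le f^o+\varepsilon\|D-X^o\|_F^2+O(\varepsilon^2).$$

Thus $X_\varepsilon\to X^o$ as $\varepsilon\downarrow0$. Add the optimality inequalities of (8) for two values of $D_{ij}$. Strict convexity of $\ell_\varepsilon$ then shows that $(X_\varepsilon)_{ij}$ is nondecreasing in $D_{ij}$. This passes to the limit, so $X^o$ is monotone.

**Step 1: an entrywise upper bound.** Pick $(i,j)$ uniformly at random. Put $u=\Delta_{ij}$ and $\bar u=(c-Z_{ij}/a)/t$, so that $E_{ij}=N_{ij}-u$ and $(\bar E_{ij})_+=(N_{ij}-\bar u)_+$. Fix $\eta,K'>0$. On the event

$$\mathcal A=\{E_{ij}>(\bar E_{ij})_++3\eta,\ |u|\le K'\}$$

we have $u+3\eta<\min(N_{ij},\bar u)$.

Replace $N_{ij}$ by an independent copy, which leaves $Z_{ij}$ unchanged. Since $p$ is positive and continuous, on $\mathcal A$ the copy falls in $[u+\eta,u+2\eta]$ with conditional probability at least some $\pi_1(\eta,K')>0$. In that case monotonicity makes the new $E_{ij}$ at least $\eta$, while the new $Y_{ij}$ is at most $\max(-c,c-t\eta)$. The resampled data have the original law. Therefore

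$$\pi_1\min(\eta,1)\min(t\eta,2c)\,\mathbb P(\mathcal A)\le\mathbb EB(E_{ij},Y_{ij})\to0,$$

by Lemma 3.3 and the boundedness of $B$.

By (7), $\mathbb P(|u|>K')\le K/K'+o(1)$. Hence $(E_{ij})_+\le(\bar E_{ij})_++o_P(1)$. Negative parts are treated symmetrically. The tail bound of Lemma 3.3 now gives

$$\sum_{ij}\big((E_{ij})_\pm-(\bar E_{ij})_\pm\big)_+=o_P(mn).\tag{9}$$

**Step 2: the matching lower bound.** Take $c'\in(c,c_+)$, with associated values $v'$ and $e_*'$. Evaluate each of the two objectives at the other's near-minimizer, namely $X$ and $L+\bar X'$. By Lemma 3.3,

$$v'\le v+(c'-c)\frac{\|E\|_1}{mn}+o_P(1),\qquad v\le v'-(c'-c)e_*' .$$

Letting $c'\downarrow c$ gives $\|E\|_1\ge\|\bar E\|_1-o_P(mn)$. The quantity $\|E-\bar E\|_1$ equals $\|\bar E\|_1-\|E\|_1$ plus twice the two sums in (9). So $\|E-\bar E\|_1=o_P(mn)$.

**Step 3: passing to singular values.** Let $\Gamma=\Delta-\bar X$, so that $\|\Gamma\|_1=o_P(mn)$. By (7) and Step 2, $\|\Delta^\perp\|_*\le\|\bar X\|_*+o_P(n^{3/2})$. Also $\|\bar X-\bar X^\perp\|_*\le\sqrt{2k_0}\|\bar X\|_F=o_P(n^{3/2})$. Thus

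$$\|\bar X+\Gamma^\perp\|_*\le\|\bar X\|_*+o_P(n^{3/2}).\tag{10}$$

We claim that there is $\pi_0>0$ such that, for large $n$ and every deterministic $H$,

$$\mathbb E\|\bar X+H\|_*\ge\mathbb E\|\bar X\|_*+\pi_0\|H\|_* .\tag{11}$$

Let $A=\hat Y/\sqrt n$, let $O$ be a polar factor of $H$, and put $A'=(I-AA^T)O(I-A^TA)$. For unit vectors $z,z'$ with $|z^TAz'|=s$, we have $|z^TA'z'|\le1-s^2$. Hence $\|A+A'/2\|\le1$. Since $A\in\partial\|\bar X\|_*$, we have $\langle A',\bar X\rangle=0$, and so

$$\|\bar X+H\|_*\ge\|\bar X\|_*+\langle A+A'/2,H\rangle .$$

Equivariance gives $\mathbb EA=0$ and

$$\mathbb EA'=\mathbb E\big[(1-\|A\|_F^2/m)(1-\|A\|_F^2/n)\big]\,O .$$

The scalar tends to $(1-q)(1-yq)$, which is positive because $\theta>1-\sqrt y$. This proves (11).

Fix $\varepsilon$, and take $\tau$ from Lemma B.1 for the functions $\sqrt n(\|\bar X+H\|_*-\|\bar X\|_*)$. Round the entries of $\Gamma$ toward zero to multiples of $\varepsilon$, obtaining $\Gamma_\varepsilon$. Then $\sqrt n\|(\Gamma-\Gamma_\varepsilon)^\perp\|_*\le\varepsilon mn$.

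For any fixed $\delta>0$, with probability tending to one, $\Gamma_\varepsilon/\varepsilon$ is an integer matrix of $\ell_1$-norm at most $s=\lceil\delta mn\rceil$. There are at most $2^s\binom{mn+s}{s}$ such matrices, which is below $e^{\tau mn}$ for small $\delta$. Apply Lemma B.1 and (11) to all the corresponding $H=\Gamma_\varepsilon^\perp$, and compare with (10). As $\varepsilon$ is arbitrary, $\|\Gamma^\perp\|_*=o_P(n^{3/2})$.

Finally, $(X-\bar X)^\perp=\Gamma^\perp$, so $X-\bar X$ is $\Gamma^\perp$ plus a matrix of rank at most $2k_0$. By Mirsky's inequality and interlacing, $X$ and $\bar X$ have the same limiting spectrum. ∎

## D Proof of Lemma 3.5

The number of singular values in an open interval is lower semicontinuous. By Fatou's lemma, it suffices to prove the bound for $X=X_\varepsilon$ of (8).

Put $A=X+\ell_\varepsilon'(D-X)$. The optimality conditions read

$$X=\mathcal S_1[A],\qquad D=\mathcal S_1[A]+(\ell_\varepsilon')^{-1}(A-\mathcal S_1[A]).$$

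Since $\ell_\varepsilon''$ is bounded above and away from zero, $A\mapsto D$ is a Lipschitz bijection. Its inverse is also Lipschitz. Indeed, for two inputs, the differences of $Y=\ell'_\varepsilon(E)$ satisfy $\langle\delta Y,\delta X\rangle\ge0$ and $\langle\delta Y,\delta E\rangle\ge C^{-1}\|\delta Y\|_F^2$. These bound $\delta Y$, and then $\delta E$ and $\delta X$, by a multiple of $\|\delta D\|_F$.

Null sets are therefore preserved. For almost every $D$, the singular values $s_i$ of $A$ are distinct and avoid $0$, $1$ and $1+\eta\sqrt n$.

At such a point, consider the map that applies a function $g$ to singular values. Its derivative is diagonal in an orthonormal basis that depends only on the singular vectors (Candès et al., 2013). The eigenvalues are

$$g'(s_i),\qquad\frac{g(s_i)-g(s_j)}{s_i-s_j},\qquad\frac{g(s_i)+g(s_j)}{s_i+s_j}\quad(i<j),\qquad\frac{g(s_i)}{s_i}\quad(n-m\text{ times}).$$

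Let $\psi(s)=\min(s/(\eta\sqrt n),1)$. Let $\mathcal J$ and $\mathcal J'$ be these derivatives for $g=(s-1)_+$ and $g=\psi((s-1)_+)$. Then $0\preceq\mathcal J\preceq I$ and $\mathcal J'\succeq0$. The derivative of $A\mapsto D$ is $\mathcal D=\mathcal J+\Lambda(I-\mathcal J)$, with $\Lambda$ positive definite. Applying $\psi$ to singular values, we obtain

$$\operatorname{div}_D\psi(X)=\operatorname{tr}(\mathcal J'\mathcal D^{-1}).$$

Take a basis vector $z$ with $\mathcal Jz=\kappa z$, and let $w=\mathcal D^{-1}z$. Pairing $\mathcal Dw=z$ with $(I-\mathcal J)w$ gives $(1-\kappa)\langle z,w\rangle\ge0$. If $\kappa=1$, then $w=z$. So every term of the trace is nonnegative.

There are $k_\eta(k_\eta+1)/2$ basis vectors of the first two kinds whose singular values lie in $(1,1+\eta\sqrt n)$. Each has $\kappa=1$ and contributes $1/(\eta\sqrt n)$. Integrating the bounded Lipschitz field $\psi(X)$ by parts yields

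$$\frac{\mathbb Ek_\eta^2}{2\eta\sqrt n}\le\mathbb E\operatorname{div}_D\psi(X)=-\mathbb E\Big\langle\frac{p'}p(N),\psi(X)\Big\rangle\le\sqrt{I_p\,mn}\,\sqrt m .\qquad∎$$

## E Proof of Theorem 3.1

Let $c\in(c_-,c_+)$. By Lemmas 3.3 and 3.4, the spectrum of $X^o$ converges to the law of $\bar x$. For each $\eta>0$, at most $(R+o_P(1))m$ of its singular values are at least $\eta\sqrt n$. Lemma 3.5, with $\eta\downarrow0$, gives

$$r_0\le\operatorname{rank}X^o\le(R+o_P(1))m .$$

Now take $r=\lfloor(R-\delta)m\rfloor$ and $g_n=\mathbb E(f_r-f^o)/(m\sqrt n)$. Suppose $g_n\to0$ along a subsequence. Then $F(X^{(r)})\to v$ in probability along it, so by Lemma 3.4 the spectrum of $X^{(r)}$ converges to the law of $\bar x$. Since $\mathbb P(\bar x>0)=R$, this contradicts $\operatorname{rank}X^{(r)}\le r$.

Hence $\liminf g_n>0$. Lemma B.1, applied to $\sqrt n(f_r-f^o)$, proves part 2 for this $r$. Smaller $r$ follow because $f_r$ is nonincreasing. Part 2 also gives the lower bound on $r_0$.

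Finally let $c\le c_-$. The nuclear norm of a solution to (1) is nondecreasing in $\lambda$. Compare with any $c'\in(c_-,c_+)$, and let $\theta,a,\omega,t,\bar x$ refer to $c'$. By (6), (7) and Lemmas 3.3 and 3.4,

$$\frac{\|(X^o)^\perp\|_*}{m\sqrt n}\le\mathbb E\bar x+o_P(1)\le\frac1{t\theta^2}+o_P(1).$$

As $c'\downarrow c_-$, both $a$ and $a\omega=\sqrt{q-b^2}$ tend to zero. If $t$ stayed bounded along a sequence, the first equation in (3) would bound $a(1+\omega)$ away from zero. So $t\to\infty$, and $\|(X^o)^\perp\|_*=o_P(n^{3/2})$. Thus only $o_P(m)$ singular values of $X^o$ reach $\eta\sqrt n$, and Lemma 3.5 gives $r_0=o_P(m)$. ∎

## F Proof of Theorem 3.2

Suppose $k_0\le r=o(n)$. Then $L$ is feasible, so every minimizer has $F(X)\le F(L)=c\,\mathbb E|N_0|+o_P(1)$. Since $\Delta^\perp=X^\perp$ has rank $o(n)$, (7) places $\Delta$ in $\mathcal K_M$ for each fixed $M$, with probability tending to one.

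Let $\varphi(s)=\mathbb E|N_0-s|$. This function is even, convex and strictly increasing on $[0,\infty)$. Apply Lemmas B.1 and B.2 to the functions $\|N-H\|_1$, and then use Jensen's inequality:

$$\frac{\|N-\Delta\|_1}{mn}=\frac1{mn}\sum_{ij}\varphi(\Delta_{ij})+o_P(1)\ge\varphi\Big(\frac{\|\Delta\|_1}{mn}\Big)-o_P(1).$$

By (7), the left side is at most $\varphi(0)+o_P(1)$. Hence $\|\Delta\|_1=o_P(mn)$ and $F(X)\to c\,\mathbb E|N_0|$ in probability. With Lemma 3.3 this proves part 1. Part 2 of Theorem 3.1 then shows that $\gamma>0$.

If $r\ge r_0$, every minimizer solves (1), and (7) gives $c\|E\|_1\le(v+o_P(1))mn$. Therefore

$$\|X-L\|_1\ge\|N\|_1-\|E\|_1\ge(\gamma/c-o_P(1))mn .\qquad∎$$
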